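# Fixed-time Stabilization by Continuous Static Feedback of the Current and Initial States: The Three-Delay Threshold for Nonholonomic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polyakov and Krstic assign one settling time to all non-zero initial states by letting a static feedback depend on the initial state. We ask what a continuous law $u=k(x,x_0)$ can achieve with neither a clock nor a predictor. Stability is understood in their sense, with a known input delay $\tau$ and zero initial input. For $\tau=0$, Brockett's obstruction persists. For every smooth bracket-generating driftless system in $\mathbb R^n$ with $m<n$ pointwise independent vector fields, a constant settling time $T$ can be assigned globally if and only if $\tau>0$ and $T>3\tau$. For every controllable linear plant of order $n\ge2$, the same inequalities suffice for a globally Lipschitz law. If also $\operatorname{rank}[B,AB]=2\operatorname{rank}B$ and some linear gain stabilizes the delayed plant, this law can be made input-to-state stabilizing with a linear gain independent of $x_0$.

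## 1 Introduction

The time left before an autonomous system settles decreases along each trajectory, so it cannot be the same for all non-zero states [4]. Prescribed-time regulators usually avoid this difficulty by means of a clock [20]. Polyakov and Krstic [18] showed that, for a linear plant, it is enough to remember the initial state $x_0$. Their feedback is discontinuous at the origin. With an input delay, it is applied to Artstein's predictor [2], which requires the recent history of the control signal.

This suggests a question about the controller class itself. *What can a continuous law $u=k(x,x_0)$ stabilize with a constant settling time if $x_0$ is its only memory?*

Nonholonomic systems are a natural test. They admit no continuous stabilizer $k(x)$ by Brockett's theorem [5], although they admit time-varying ones [7] and periodically updated open-loop ones [17]. The designs of [19], [16] for chained systems with input delay combine singular changes of coordinates with a reduction to a delay-free system. The effect of delay on discontinuous stabilizers is studied in [6].

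For linear plants, finite-time convergence with bounded gains is known to be achievable by exploiting delays. Examples are distributed delay feedback [13], act-and-wait control [11] and periodic delayed feedback [23]. Recent extensions cover output feedback [21], and disturbances and unknown delays for nilpotent plants [22]. These linear controllers all use a clock.

We obtain the following answers.

- Without delay, remembering $x_0$ does not remove Brockett's obstruction (Theorem 1).
- Every positive delay $\tau$ removes it for bracket-generating driftless systems with $m<n$ independent vector fields. The assignable settling times are exactly $T>3\tau$, whatever the dimension and the degree of nonholonomy (Theorem 2).
- For controllable linear plants with $n\ge2$ and $T>3\tau>0$, neither the predictor nor the discontinuity of [18] is needed (Theorem 3). Under a rank condition and stabilizability by a delayed linear gain, the disturbance gains, which depend on $x_0$ in [18], can be made linear and independent of $x_0$ (Theorem 4). The predictor does remain faster, since it permits every $T>\tau$.

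The mechanism is simple. For topological reasons, some trajectory of a stabilized nonholonomic system must return to its initial point. Without delay, it can then repeat itself forever. With delay, the inputs already in transit carry it onward, but the controller issues its first command again. The first command is executed until time $2\tau$, and its repetition takes effect after $3\tau$.

To the best of our knowledge, these results are new. The degree argument adapts Krasnosel'skii's method of non-returning points [14]. Turning families of open-loop trajectories into feedback is an idea used by Coron [8] for time-varying laws. The silent interval at the end of our controls plays the role of the waiting phase in [11].

Section 2 states the problem and Section 3 collects the tools. Section 4 contains the results, which are followed by examples and conclusions.

*Notation.* $\|\cdot\|$ is the Euclidean norm; $\mathbb R^n_{\mathbf 0}=\mathbb R^n\setminus\{0\}$; $S$ is the unit sphere in $\mathbb R^n$; $e_i$ are the coordinate vectors; $s_+=\max\{s,0\}$; $\mathcal K$ and $\mathcal{KL}$ are the usual comparison classes.

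## 2 Problem statement

Let $n\ge2$ and consider the system

$$\dot x(t)=f(x(t),u(t-\tau)),\qquad x(0)=x_0\in\mathbb R^n,\qquad u=0\ \text{ on }(-\tau,0),\tag{1}$$

where $f$ is smooth, $f(0,0)=0$, and $\tau\ge0$ is known. The controller is

$$u(t)=k(x(t),x_0),\quad t\ge0,\qquad k\in C(\mathbb R^n\times\mathbb R^n,\mathbb R^m).\tag{2}$$

We study two classes of plants.

**(D)** $f(x,u)=G(x)u$, where $G=(g_1,\dots,g_m)$ and $2\le m<n$. At every point, the fields $g_i$ are linearly independent and their Lie algebra spans $\mathbb R^n$.

**(L)** $f(x,u)=Ax+Bu$, where $\{A,B\}$ is controllable and, without loss of generality, $\operatorname{rank}B=m$. We write $\Pi$ for the orthogonal projector onto $(\operatorname{Im}B)^\perp$.

The goal is to make every non-zero initial state settle exactly at a given time $T$. Our $T$ includes the delay, so it corresponds to $T+\tau$ in [18].

## 3 Preliminaries

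### 3.1 Stability notions

**Definition 1** [18]. The system (1), (2) is *asymptotically stable* if all its solutions satisfy $\|x(t)\|\le\beta(\|x_0\|,t)$ for some $\beta\in\mathcal{KL}$. It is *fixed-time stable with the constant settling time $T$* if, for some $\alpha\in\mathcal K$, all its solutions satisfy

$$\|x(t)\|\le\alpha(\|x_0\|)\ \ (t\ge0),\qquad x(t)=0\ \ (t\ge T),\qquad x(t)\ne0\ \ (0\le t<T,\ x_0\neq0).$$

The second property implies the first. Both concern the initial conditions in (1), and neither asserts stability for arbitrary input histories.

For $\tau>0$, the input on each interval $[j\tau,(j+1)\tau]$ is determined by the past. Hence the solution of (1), (2) is unique and depends continuously on $x_0$.

### 3.2 From open-loop controls to static feedback

Let $T>\tau>0$ and $P\subset\mathbb R^n$. A *plan* is a continuous family $(x_p(t),u_p(t))$, $(p,t)\in P\times[0,T]$, of solutions of (1) with

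$$x_p(0)=p,\qquad x_p(T)=0,\qquad u_p=0\ \text{ on }[T-\tau,T].$$

If $k$ satisfies

$$k(x_p(t),p)=u_p(t),\tag{3}$$

then, by uniqueness, the closed-loop solution from $p$ is $x_p$ extended by zero.

**Lemma 1.** *Let $I$ be a compact interval and let $x_p(t)$, $u_p(t)$ be continuous on $P\times I$.*

1) *If $x_p(s)=x_p(t)$ implies $u_p(s)=u_p(t)$, then (3) holds for some continuous $k$ on $\mathbb R^n\times P$.*

2) *Let $P$ be compact and both families be Lipschitz in $(p,t)$. Suppose that every triple $(p,s,t)$ with $x_p(s)=x_p(t)$ has a neighborhood on which, for some $L$,*
$$\|u_{p'}(s')-u_{p'}(t')\|\le L\|x_{p'}(s')-x_{p'}(t')\|.\tag{4}$$
*Then $k$ can be chosen Lipschitz, with $\|k\|\le\max\|u_p(t)\|$.*

**Proof.** The map $(p,t)\mapsto(x_p(t),p)$ is closed because $I$ is compact. So (3) defines a continuous function on a closed set, and Tietze's theorem extends it.

In case 2), inequality (4) also holds near all other triples, hence everywhere with one constant. By the triangle inequality, the function defined by (3) is Lipschitz jointly in $(x,p)$. Extend its components to Lipschitz functions and project onto the ball of radius $\max\|u_p(t)\|$. ∎

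### 3.3 Homogeneous approximation

For plants (D) we use the nilpotent approximation [3], [12]. After a polynomial change of coordinates that fixes $0$ and has a polynomial inverse, there is a dilation $\mathbf d(s)=\operatorname{diag}(e^{r_1s},\dots,e^{r_ns})$, with positive integers $r_i$, such that

$$e^{s}\mathbf d(-s)g_i(\mathbf d(s)z)\to\hat g_i(z)\quad\text{as }s\to-\infty.\tag{5}$$

The convergence is locally uniform with all derivatives, and the fields $\hat g_i$ are bracket generating everywhere.

We work in these coordinates. Let $\rho$ be the canonical homogeneous norm, defined by $\rho(0)=0$ and $\|\mathbf d(-\ln\rho(x))x\|=1$. It is continuous, positive definite and proper, and $\rho(\mathbf d(s)x)=e^s\rho(x)$.

## 4 Prescribed-time Stabilization by Continuous Static Feedback

### 4.1 The roles of the delay and of the initial state

**Theorem 1** (Brockett's obstruction in the delay-free case). *Let $\tau=0$ and let (1), (2) be asymptotically stable. Then the field $p\mapsto f(p,k(p,p))$ is non-zero and has degree $(-1)^n$ on every sphere $\|p\|=r>0$. In particular, its image contains a neighborhood of zero, and the plant is not of class (D).*

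**Proof.** Put $F(x,p)=f(x,k(x,p))$ and let $\|p\|=r$. Then $F(p,p)\neq0$, and no solution from $p$ returns to $p$. Otherwise there would be a constant or periodic solution.

Choose $t_1>0$ with $\beta(r,t_1)<r$. Approximate $F$ uniformly on $\{\|x\|\le\beta(r,0)+1,\ \|p\|=r\}$ by smooth, uniformly bounded fields $F_j$. Let $x_j(t,p)$ be their solutions from $p$. By the Arzelà–Ascoli theorem, every sequence $x_j(\cdot,p_j)$ has a subsequence converging uniformly on $[0,t_1]$ to a closed-loop solution. Consider the homotopy

$$\frac{x_j(t,p)-p}{t},\qquad 0\le t\le t_1,$$

whose value at $t=0$ is $F_j(p,p)$. It has no zeros for large $j$, since a limit of zeros would give either a return or a zero of $F(p,p)$. At $t=t_1$ it points strictly into the ball. Hence the degree is $(-1)^n$.

For a plant (D), the non-vanishing homotopy $G(sp)k(p,p)$, $0\le s\le1$, joins this field to one with values in a proper subspace. Its degree would therefore be zero. ∎

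A delay does not help unless $x_0$ is remembered.

**Proposition 1.** *Let $\tau>0$ and let the plant be of class (D) or (L). No continuous law $u=k(x)$ gives fixed-time stability with a constant settling time.*

**Proof.** Suppose that it does, and put $t_0=(T-\tau)_+$. Since $f(0,u)=0$ only for $u=0$, we have $k(x(t_0))=0$ for every solution. Solutions from $S$ do not vanish on $[0,t_0]$, so $x_0\mapsto x(t_0)$ has degree one on the unit ball. Its image contains a neighborhood of zero, on which $k$ must vanish. Small solutions then obey the smooth equation $\dot x=f(x,0)$ and cannot reach zero. ∎

### 4.2 Driftless systems with input delay

We first construct paths to the origin that use one vector field at a time. The use of the fields $\varphi g_i$ below follows [1].

**Lemma 2.** *For a plant (D) there are continuous maps $\gamma(y,\sigma)$ and $a(y,\sigma)$ on $\mathbb R^n\times[0,1]$ with*

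$$\partial_\sigma\gamma=G(\gamma)a,\qquad\gamma(y,0)=y,\qquad a(0,\sigma)=0,$$

*and with the following properties:*

1) *$0<\rho(\gamma(y,\sigma))\le16\rho(y)$ for $y\ne0$ and $\sigma<1$;*

2) *$\gamma(y,\sigma)\to0$ as $\sigma\to1$, uniformly in $y$;*

3) *$\gamma(y,[0,1))$ is a countable union of compact integral arcs of the fields $g_i$.*

**Proof.** Call the time-one map of $\varphi g_i$, with $\varphi\in C_c^\infty(O)$, a *move* in the open set $O$. If $\psi=1$ near the support of $\varphi$, then

$$\varphi[X,Y]=[\varphi X,\psi Y]+(Y\varphi)X.$$

By induction and a partition of unity, the fields $\varphi g_i$ generate the Lie algebra of all smooth fields compactly supported in $O$. By the product formulas for the flows of sums and brackets, the time-one map of any such field is a uniform limit of finite compositions of moves.

For $j\in\mathbb Z$, apply this in $O_j=\{2^{j-3}<\rho<2^{j+1}\}$ to a cut-off negative multiple of the field generating $\mathbf d$. We obtain a finite composition $\Phi_j$ of moves in $O_j$ such that

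$$\Phi_j(\{\rho\le2^j\})\subset\{\rho<2^{j-1}\}.\tag{6}$$

For very negative $j$ we make a uniform choice. Carry out the construction once for the fields $\hat g_i$ and $j=0$, obtaining functions $\varphi_1,\dots,\varphi_N$. By (5), the functions $2^j\varphi_l(\mathbf d(-j\ln2)x)$ give (6) for the fields $g_i$ and all sufficiently negative $j$.

Split $(0,1)$ into consecutive intervals with lengths proportional to $2^{-|j|/2}$, ordered by decreasing $j$. On the $j$-th interval, execute the moves of $\Phi_j$ in equal time slots. In each slot use a rescaled copy of one continuous speed profile vanishing at its ends.

For $y$ in a bounded set, the control is zero for all large $j$. As $j\to-\infty$, it is $O(2^{j/2})$ uniformly in $y$. Thus $a$ is continuous, and (6) gives 2). Moves are diffeomorphisms fixing the origin, so $\gamma(y,\sigma)\neq0$ for $y\ne0$ and $\sigma<1$. The first stage that moves $y$ has $2^{j-3}<\rho(y)$, and from then on the path stays in $\{\rho<2^{j+1}\}$. This proves 1). Property 3) holds by construction. ∎

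A driftless path can be traversed with pauses. The next lemma places them continuously in $p$ while keeping the speed bounded.

**Lemma 3.** *Let $I$ be a compact interval of length $h>0$. Let $\delta_p(t)\ge0$ be continuous on $P\times I$ and, for each $p$, positive for almost all $t$. Then there is a continuous $w_p(t)\in[0,2/h]$ with $\int_Iw_p=1$ that vanishes exactly at the ends of $I$ and at the zeros of $\delta_p$.*

**Proof.** Take $w_p(t)=\frac2h\min\{1,N\delta_p(t)\operatorname{dist}(t,\partial I)\}$. Its integral is continuous in $(p,N)$. As $N$ grows from $0$ to $\infty$, the integral grows from $0$ to $2$, strictly while it is below $2$. So it equals $1$ for a unique $N=N(p)$, which is continuous in $p$. ∎

**Theorem 2** (The three-delay threshold). *For a plant (D), a continuous feedback (2) giving fixed-time stability with the constant settling time $T$ exists if and only if*

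$$\tau>0\quad\text{and}\quad T>3\tau.$$

*Moreover, for $\tau>0$, no continuous feedback (2) gives $x(t)=0$ for all $t\ge3\tau$ and all $x_0$ near zero.*

**Proof.** *Necessity.* Theorem 1 excludes $\tau=0$. Let $\tau>0$, and suppose that the solutions $x(t,p)$ vanish on $[3\tau,\infty)$ for all small $p$. Since $G(0)$ is injective,

$$k(x(t,p),p)=0\qquad\text{for }t\ge2\tau.\tag{7}$$

Put $c(p)=k(p,p)$. By (7), $c(0)=0$. For small $p\ne0$ we have $c(p)\ne0$, since otherwise the solution would be constant. Hence (7) shows that $x(t,p)\ne p$ for $t\ge2\tau$.

The state rests at $p$ on $[0,\tau]$, so $\dot x=G(x)c(p)$ on $(\tau,2\tau)$. For small $p$ this motion stays near zero, and $(G(0)c(p))^\top\dot x>0$. So $x(t,p)\neq p$ on $(\tau,2\tau]$ as well. On a small sphere,

$$\frac{x(t,p)-p}{t-\tau},\qquad\tau\le t\le3\tau,$$

is therefore a non-vanishing homotopy from $G(p)c(p)$ to $-p/(2\tau)$. The first field has degree $0$, as in Theorem 1, and the second has degree $(-1)^n$. This is a contradiction.

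*Sufficiency.* We build a plan satisfying the condition of Lemma 1. The state will traverse two short arcs, and its position on them will determine the commands for two longer maneuvers.

*Step 1: the arcs.* Choose $h\in(0,\tau/2)$ such that $t_0=T-2\tau-2h>\tau$. Put

$$I_1=[t_0,t_0+h],\quad I_2=[t_0+h,t_0+2h],\quad I_3=I_1+\tau,\quad I_4=I_2+\tau.$$

Thus $I_4$ ends at $T-\tau$. Fix a continuous $\omega:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\tau]$ and is positive exactly on $[0,t_0)$. Let $e_\pm=e_1\pm e_2$ and $g_\pm=g_1\pm g_2$.

By Lemma 2, there is a continuous $\sigma_*:\mathbb R^n_{\mathbf0}\to(0,1)$ such that $\rho(\gamma(y,\sigma_*(p)))<\rho(p)/100$ for all $y$. For $p\ne0$ and $\varepsilon>0$, define successively:

- the integral arc $R_p$ of $g_+$ from $p$, of duration $\varepsilon\int\omega$, with endpoint $y_p$;
- the path $M_p=\gamma(y_p,[0,\sigma_*(p)])$, with endpoint $z_p$;
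- the integral arc $R_p'$ of $g_-$ from $z_p$, of duration $\varepsilon$.

For all sufficiently small $\varepsilon$, locally uniformly in $p$, the following hold. The arcs $R_p$ and $R'_p$ have no self-intersections. The arc $R_p$ lies in $\{\rho(p)/2<\rho<2\rho(p)\}$. The arc $R'_p$, continued along $g_+$ for time $\varepsilon h$, lies in $\{0<\rho<\rho(p)/100\}$. A partition of unity gives a continuous $\varepsilon=\varepsilon(p)\in(0,\|p\|]$ with these properties.

*Step 2: the plan.* Define $u_p$ by the following table, and put $u_p=0$ at all other times.

| Interval | $u_p(t)$ | Motion one delay later |
|---|---|---|
| $[0,t_0]$ | $\varepsilon\,\omega(t)e_+$ | along $R_p$ |
| $I_1$ | $\dot\sigma_1(t)\,a(y_p,\sigma_1(t))$ | along $M_p$ |
| $I_2$ | $\varepsilon\,w_2(t)e_-$ | along $R'_p$ |
| $I_3$ | $\varepsilon\,b(x_p(t),p)e_+$ | along an arc $E_p$ of $g_+$, to a point $y_p'$ |
| $I_4$ | $\dot\sigma_4(t)\,a(y'_p,\sigma_4(t))$ | along $M'_p=\gamma(y_p',[0,1])$ |

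Here $\dot\sigma_1=\sigma_*(p)w_1$ and $\dot\sigma_4=w_4$, and each $\sigma_i$ starts from zero. We specify $b,w_1,w_2,w_4$ in this order.

The first row determines $x_p$ on $[0,t_0+\tau]$. It rests at $p$ until time $\tau$ and then traverses $R_p$ injectively. By Lemma 1, there is a continuous $b:\mathbb R^n\times\mathbb R^n_{\mathbf 0}\to[0,1]$ with

$$b(x_p(t),p)=\omega(t)\qquad\text{on }[0,t_0+\tau].$$

After multiplication by a cut-off, we also have $b(x,p)=0$ whenever $\rho(x)\le\rho(p)/4$.

Two compact integral arcs of pointwise independent fields have finitely many common points, since the corresponding pairs of parameters are isolated. The field $g_+$ is independent of each single $g_i$, so $R_p\cap M_p$ is countable. Lemma 3, applied to $\operatorname{dist}(x_p(t),M_p)$, gives $w_1$ on $I_1$ and $w_2$ on $I_2$.

The first three rows now determine $x_p$ on $I_3\cup I_4$. Hence the fourth row, $E_p$, $y'_p$ and $M'_p$ are determined. During $I_4$ the state traverses $R'_p$ injectively, because $w_2>0$ almost everywhere. The field $g_-$ is independent of $g_+$ and of each single $g_i$. So Lemma 3 applies to

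$$\operatorname{dist}(x_p(t),\,M_p\cup E_p\cup M_p')$$

and gives $w_4$ on $I_4$.

All these objects are continuous in $p\ne0$. The control is also continuous in $t$, since $b(y_p,p)=b(z_p,p)=0$. We have $\rho(x_p(t))\le32\rho(p)$. The bounds $w_i\le2/h$ and $\varepsilon\le\|p\|$, together with $a(0,\cdot)=0$, show that $u_p\to0$ uniformly as $p\to0$. So the family extends by zero to a plan on $P=\mathbb R^n$.

Since $\sigma_4$ is strictly increasing, $x_p$ first reaches zero at time $T$ for every $p\ne0$.

*Step 3: repeated points.* After $I_3$ the state stays in $\{\rho<\rho(p)/4\}$. Consequently,

$$u_p(t)=\varepsilon(p)\,b(x_p(t),p)\,e_+$$

at every time at which no $w_i$ is positive.

If $w_1(t)>0$ or $w_2(t)>0$, then $x_p(t)\in R_p\setminus(\{p\}\cup M_p)$. If $w_4(t)>0$, then $x_p(t)\in R'_p\setminus(M_p\cup E_p\cup M_p')$. In both cases the point is visited only once. Thus equal states receive equal commands, and Lemma 1 gives the required feedback. ∎

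### 4.3 Predictor-free stabilization of the input delay LTI plant

A plant with drift cannot pause, so a different construction is needed. We make the crossings short and then cancel their total effect. Throughout this subsection, the plant is of class (L), $T>3\tau>0$ and $p\in S$.

**Lemma 4.** *There is an affine map $k_0$ with the following property. The solution $\xi_p$ of (1) on $[0,2\tau]$ generated by $u(t)=k_0(e^{At}p)$ never vanishes, has non-zero velocity on $[\tau,2\tau]$, and satisfies*

$$\xi_p(s)\ne\xi_p(t)\qquad\text{whenever }s<t,\ t>\tau.\tag{8}$$

**Proof.** Let $\kappa>0$ be small. If $A$ is singular, take a row $\ell\ne0$ with $\ell A=0$. Controllability gives $\ell B\ne0$. For $k_0=\kappa B^\top\ell^\top$ we get

$$\ell\xi_p(t)=\ell p+\kappa\|\ell B\|^2(t-\tau)_+,$$

while $\xi_p(t)=e^{At}p+O(\kappa)\neq0$.

Let $A$ be invertible. There is a symmetric $H$ with $A^\top H+HA=0$ whose kernel is the spectral subspace of the eigenvalues off the imaginary axis. Indeed, each real Jordan block with imaginary eigenvalues can be written as $\dot z=i(\nu I+N)z$ in $\mathbb C^l$, where $N$ is the shift matrix. This system preserves the non-degenerate real form $\sum_j\bar z_jz_{l+1-j}$.

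Take $k_0(x)=\kappa B^\top He^{A\tau}x$. The input on $[\tau,2\tau]$ is $\kappa v(t)$, where

$$v(t)=B^\top He^{At}p=B^\top e^{-A^\top t}Hp.$$

The solution and its velocity are $O(\kappa)$-close to $e^{At}p$ and $Ae^{At}p$. So they do not vanish, and (8) holds for $t-s\le\delta$, with $\delta>0$ independent of $p$ and of small $\kappa$.

If $Hp=0$, then $\xi_p(t)=e^{At}p$ is injective. Let $Hp\ne0$. The function $V(t)=\xi_p^\top H\xi_p$ is constant on $[0,\tau]$. Afterwards $\dot V=2\kappa v^\top B^\top H\xi_p$, so the Cauchy–Schwarz inequality gives

$$V(t)-V(s)\ge2\kappa\int_s^t\|v\|^2-C\kappa^2\int_\tau^t\|v\|^2,\qquad\tau\le s<t.$$

For small $\kappa$, this is positive when $s=\tau$, since $v$ is analytic and not identically zero. It is also positive when $t-s\ge\delta$, since then $\int_s^t\|v\|^2\ge c\|Hp\|^2$ by controllability. This proves (8). ∎

**Lemma 5.** *For $t_1\in(2\tau,T)$ and $\eta>0$, there are entire matrix functions $Z,U$ with*

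$$\dot Z=AZ+BU,\quad Z(2\tau)=I,\quad Z(T)=0,\quad U(T)=0,\quad \|Z\|\le\eta\ \text{ on }[t_1,T].$$

*For every $y\ne0$, the curve $Z(t)y$ is injective on $[2\tau,T]$ and has non-zero velocity on $[2\tau,T)$.*

**Proof.** Let $w(t)=(T-t)^N$ with an integer $N\ge1$. Minimize $\int_{2\tau}^T\|v\|^2/w$ over the inputs steering $\dot z=Az+Bv$ from $y$ to $0$. The minimizer is $v=wB^\top\lambda$, where $\dot\lambda=-A^\top\lambda$ and $\lambda$ is linear in $y$. This defines $Z$ and $U$. For $y\ne0$, the function $B^\top\lambda$ has only isolated zeros.

Suppose $z(s)=z(t)$ with $s<t$. Delete $[s,t]$ and execute the remaining input earlier. Since $1/w$ increases, this strictly lowers the cost. So $z$ is injective.

The function $\mathcal H=\lambda^\top Az+\frac12w\|B^\top\lambda\|^2$ satisfies $\dot{\mathcal H}=\frac12\dot w\|B^\top\lambda\|^2$ and $\mathcal H(T)=0$. Hence $\lambda^\top\dot z\ge\mathcal H>0$ before $T$.

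Finally, fix $t'\in(2\tau,t_1)$. Comparison with an input supported in $[2\tau,t']$ gives

$$\int_{t_1}^T\|v\|^2\le C\Big(\frac{T-t_1}{T-t'}\Big)^N\|y\|^2.$$

Integrating backward from $z(T)=0$ gives the bound on $Z$ for large $N$. ∎

**Theorem 3** (Lipschitz stabilization without a predictor). *For every plant (L) with $n\ge2$ and every $T>3\tau>0$, some globally Lipschitz feedback (2) gives fixed-time stability with the constant settling time $T$. It is positively homogeneous of degree one in $(x,x_0)$.*

**Proof.** *Step 1: a reference motion.* Put

$$R_p=\xi_p([0,2\tau]),\qquad r_*=\min_{p,t}\|\xi_p(t)\|>0,\qquad t_*=T-2\tau>\tau.$$

Choose $t_1\in(2\tau,3\tau)$ with $t_1<T-\tau$. If $t_*>2\tau$, require also $t_1<t_*$.

Let $\bar x_p=\xi_p$ on $[0,2\tau]$ and $\bar x_p=Z\xi_p(2\tau)$ on $[2\tau,T]$, with $Z$ chosen so that $\|\bar x_p\|\le r_*/4$ on $[t_1,T]$. Then

$$\bar x_p(s)\neq\bar x_p(t)\qquad\text{whenever }s<t,\ t\ge t_1.\tag{9}$$

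Let $\bar u_p$ be the corresponding control in (1), extended by zero after $T-\tau$. It is Lipschitz apart from a possible jump at $\tau$.

*Step 2: making the crossings finite.* For small $\varepsilon>0$, let $\chi_\varepsilon$ equal $0$ up to $\tau+\varepsilon$, equal $1$ from $\tau+2\varepsilon$ on, and be linear between. On $[0,2\tau]$ put

$$u^\varepsilon_p=(1-\chi_\varepsilon)k_0(\xi_p)+\chi_\varepsilon(\bar u_p+\psi),$$

where $\psi$ is an $\mathbb R^m$-valued polynomial of degree at most $n+1$. Let $x^\varepsilon_p$ be the resulting solution on $[0,3\tau]$. We claim that, for almost every $\psi$ and all $p$, it meets $R_p$ at only finitely many times in $[2\tau+2\varepsilon,3\tau]$.

The set $R_p$ consists of two analytic arcs, each either constant or with non-zero velocity. Suppose that the meetings with one of them, $r_p$, accumulate at a time $t'$. Then, after analytic continuation,

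$$x^\varepsilon_p(t)=r_p(\sigma(t))\quad\text{near }t'$$

for an analytic function $\sigma$. Indeed, for a non-constant arc, solve one scalar component of this equation by the inverse function theorem and apply the identity theorem to the others. For a constant arc, any $\sigma$ will do. It follows that

$$B(\bar u_p+\psi)(t-\tau)=\tfrac{d}{dt}r_p(\sigma(t))-Ar_p(\sigma(t)).$$

Hence the $m(n+2)$ coefficients of $\psi$ are smooth functions of $p$, $t'$ and $\sigma(t'),\dots,\sigma^{(n+2)}(t')$. These are $2n+3$ real variables, so for $m\ge2$ such polynomials form a null set.

For $m=1$, both curves satisfy $\Pi\dot x=\Pi Ax$, whence $(\dot\sigma-1)\Pi Ax^\varepsilon_p=0$. Either $\dot\sigma\equiv1$, or $\Pi\dot x^\varepsilon_p=\Pi A\dot x^\varepsilon_p=0$ identically. Since $n\geq2$ gives $\Pi AB\ne0$, the second case makes $x_p^\varepsilon$ constant, and $\sigma$ can be taken constant. Only the $n+1$ variables $p,t',\sigma(t')$ remain, and the set is again null.

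This proves the claim. Fix such a $\psi$ with $\|\psi\|\le\varepsilon$ on $[0,2\tau]$.

*Step 3: an approximate feedback.* By (8), if $\xi_p(s)=\xi_p(t)$, then either $s,t\le\tau$ or $s=t>\tau$. Near a triple of the first kind, $u_p^\varepsilon=k_0(\xi_p)$. Near one of the second kind, the velocity is non-zero. So Lemma 1 gives a Lipschitz $k_1$ realizing $(\xi_p,u^\varepsilon_p)$ on $[0,2\tau]$, with $\|k_1\|$ bounded independently of $\varepsilon$. By Lemma 5, it also gives a bounded Lipschitz $k_2$, independent of $\varepsilon$, realizing $(\bar x_p,\bar u_p)$ on $[2\tau,T-\tau]$.

Choose $0<\eta<\min\{\varepsilon,r_*/2\}$ such that $\eta\operatorname{Lip}(k_1)\le\varepsilon$ and

$$\operatorname{meas}\{t\in[2\tau,3\tau]:\operatorname{dist}(x^\varepsilon_p(t),R_p)\le\eta\}<3\varepsilon\qquad\text{for all }p.$$

This is possible because the measure is upper semicontinuous in $(p,\eta)$ and is at most $2\varepsilon$ at $\eta=0$. Define

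$$\tilde k=\theta k_1+(1-\theta)k_2,\qquad\theta(x,p)=\big(1-\operatorname{dist}(x,R_p)/\eta\big)_+ .$$

Its closed-loop solution $(\tilde x_p,\tilde u_p)$ is Lipschitz on $S\times[0,T]$. By uniqueness, $\tilde u_p=u^\varepsilon_p$ on $[0,2\tau]$ and $\tilde x_p=x_p^\varepsilon$ on $[0,3\tau]$.

As long as $\|\tilde x_p-\bar x_p\|\le r_*/4$, we have $\theta=0$ at times $t\geq t_1$. Thus $\|\tilde u_p-\bar u_p\|\le\operatorname{Lip}(k_2)\|\tilde x_p-\bar x_p\|$ on $[2\tau,T-\tau]$ outside a set of measure less than $3\varepsilon$. On that set the controls are uniformly bounded. For small $\varepsilon$, Gronwall's inequality gives

$$\max_{[0,T]}\|\tilde x_p-\bar x_p\|+\int_0^{T-\tau}\|\tilde u_p-\bar u_p\|\le C\varepsilon.\tag{10}$$

We also have $\tilde u_p(t)\to\bar u_p(t_*)$ as $(\varepsilon,t)\to(0,t_*)$, uniformly in $p$. For $t\le2\tau$ this follows from the formula for $u_p^\varepsilon$. For $t>2\tau$, the value of $k_2$ has this limit by (10), and $k_1$ can contribute only if $t_*=2\tau$. When it does, $\tilde x_p(t)$ is within $\eta$ of some $\xi_p(s)$. Then $s\to2\tau$ by (8), and $\|k_1(\tilde x_p(t),p)-\bar u_p(s)\|\le2\varepsilon$.

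So the velocity of $\tilde x_p$ near $T-\tau$ is close to $\dot{\bar x}_p(T-\tau)\ne0$. We can therefore fix $c>0$ and $h\in(0,\tau/3)$, with $T-\tau-h>t_1$, such that for all small $\varepsilon$

$$\|\tilde x_p(s)-\tilde x_p(t)\|\ge c|s-t|\qquad\text{on }J=[T-\tau-2h,\,T-\tau+2h].\tag{11}$$

*Step 4: exact arrival.* Let $\chi$ equal $1$ up to $T-\tau-h$, equal $0$ from $T-\tau-h/2$ on, and be linear between. Put

$$u_p=\bar u_p+\chi(\tilde u_p-\bar u_p)+\chi(1-\chi)B^\top e^{-A^\top t}\zeta_p .$$

By controllability, there is a unique $\zeta_p$ for which $\int_0^Te^{-At}B(u_p-\bar u_p)\,dt=0$. It is Lipschitz in $p$ and is $O(\varepsilon)$ by (10). The resulting solution satisfies

$$x_p=\tilde x_p\ \text{ on }[0,T-h],\qquad x_p=\bar x_p\ \text{ on }[T-h/2,T],\qquad x_p-\bar x_p=O(\varepsilon).\tag{12}$$

For small $\varepsilon$, this is a Lipschitz plan with $x_p\neq0$ on $[0,T)$.

To check (4), let $x_p(s)=x_p(t)$ with $s\le t$.

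- If $t<T-\tau-h$, then $u_p=\tilde k(x_p,p)$ near both times.
- If $s>T-\tau$, then $u_p=0$ near both times.
- Otherwise $t>t_1$ and $s\le T-\tau$. For small $\varepsilon$, (9), (12) and compactness force $t-s<h$. Both times then lie in the interior of $J\subset[0,T-h]$, and (11) applies.

Lemma 1 gives a Lipschitz $k$ on $\mathbb R^n\times S$, which we cut off to have compact support. Extend it by

$$k(x,x_0)=\|x_0\|\,k\Big(\frac{x}{\|x_0\|},\frac{x_0}{\|x_0\|}\Big),\qquad k(x,0)=0.\tag{13}$$

This function is positively homogeneous of degree one and locally Lipschitz away from $(0,0)$. Hence it is globally Lipschitz. For $x_0\neq0$, its closed-loop solution is $\|x_0\|x_{x_0/\|x_0\|}(t)$ extended by zero, and for $x_0=0$ it is zero. ∎

### 4.4 Robust stabilization of the input delay LTI plant

Consider additive disturbances, measurement noise and an error in the stored state:

$$\dot x(t)=Ax(t)+Bu(t-\tau)+q_2(t),\qquad u(t)=k(x(t)+q_1(t),\,x_0+q_0),\tag{14}$$

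with the initial conditions of (1).

**Theorem 4.** *Under the conditions of Theorem 3, suppose that $\operatorname{rank}[B,AB]=2m$ and that $\dot x(t)=Ax(t)+BKx(t-\tau)$ is exponentially stable for some $K$. Then the feedback in Theorem 3 can be chosen so that every solution of (14) satisfies*

$$\|x(t)-x^*(t)\|\le C\big(\|q_0\|+\|q_1\|_{L^\infty(0,t)}+\|q_2\|_{L^\infty(0,t)}\big),\qquad t\ge0.$$

*Here $x^*$ is the unperturbed solution and $C$ does not depend on $x_0$.*

Since $\|x^*\|\le C\|x_0\|$ and $x^*=0$ after $T$, this is input-to-state stability with a linear gain. The rank condition holds for every single-input plant (L) with $n\ge2$. A gain $K$ exists for every delay if $A$ has no eigenvalue with positive real part [15].

**Proof.** Keep the plan and the feedback $k$ of Theorem 3, and put $\Gamma_p=x_p([0,T])$. For $\eta\in(0,1/2)$ define

$$e(x,p)=\Big(1-\frac{\operatorname{dist}(x,\Gamma_p)}{\eta\|x\|}\Big)_+\big(k(x,p)-Kx\big),\qquad e(0,p)=0.$$

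Since $k(0,p)=0$, we have $\|e\|\le L\|x\|$ with $L>0$ independent of $\eta$. The first factor has local Lipschitz constant $O(1/(\eta\|x\|))$, and the second is $O(\|x\|)$. So $e$ is Lipschitz, and it has compact support.

Extend $e$ as in (13) and use the feedback $Kx+e(x,x_0)$. It is globally Lipschitz and realizes the same plan. We may therefore absorb $q_0,q_1,q_2$ into one additive disturbance $q$. By causality it suffices to prove $\|x-x^*\|\le CQ$, where $Q=\|q\|_{L^\infty}>0$.

For $x_0=0$ the system is linear and exponentially stable. Otherwise, scale to $x_0=p\in S$. Since $e$ is bounded, $\|x\|\le C(1+Q)$, so only small $Q$ needs attention.

Gronwall's inequality gives $\|x-x^*\|\le C_1Q$ on $[0,T+\tau]$. For $t\geq T+\tau$, the variation-of-constants formula for the stable delay equation [10] gives

$$\|x(t)\|\le C_0\Big((C_1+1)Q+\sup_I\int_I\|e(x(s),p)\|\,ds\Big).\tag{15}$$

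The supremum is over intervals $I\subset[T,t]$ of length at most one, and $C_0$ is independent of $\eta$. Fix $\delta=\min\{1/2,1/(4C_0L)\}$. Call $r>0$ *admissible* if

$$z\in\Gamma_p,\quad \delta r/2\le\|z\|\le2r\quad\Longrightarrow\quad\|\Pi z\|\le\eta\|z\|.$$

*An admissible sphere is not reached.* We show that, for a suitable $\eta$ and a large $C_2$, every admissible $r\ge C_2Q$ satisfies $\|x(t)\|<r$ for all $t\ge T$.

Take $C_2\ge\max\{1,C_1/\delta\}$, and suppose that $t'>T+\tau$ is the first time after $T$ with $\|x(t')\|=r$. Let

$$E=\{s\in[T,t']:\|x(s)\|>\delta r,\ e(x(s),p)\ne0\}\subset(T+\tau,t'].$$

For $s\in E$, admissibility gives $\|\Pi x(s)\|\le3\eta\|x(s)\|$. The rank condition says that $\Pi A$ is injective on $\operatorname{Im}B$. Hence $\|\Pi Ax(s)\|\ge3cr$ on $E$, with $c>0$ independent of small $\eta$.

On $[T+\tau,t']$ we have $\|\dot x\|\le C_3r$, with $C_3$ independent of $\eta$. Take $C_2\ge1/c$. Then there is $\nu>0$, independent of $\eta$, such that $\Pi\dot x=\Pi Ax+\Pi q$ stays within $2cr$ of $\Pi Ax(s)$ on $[s,\min\{s+\nu,t'\}]$. For $s,s'\in E$ with $|s-s'|\le\nu$, it follows that

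$$cr|s-s'|\le\|\Pi x(s)-\Pi x(s')\|\le6\eta r.$$

So $\operatorname{meas}(E\cap I)\le6\eta(1+1/\nu)/c$. Fix $\eta$ making this at most $\delta$. The integrals in (15) are then at most $2L\delta r$, and

$$r\le C_0(C_1+1)Q+r/2.$$

This is impossible for large $C_2$.

*Admissible radii have bounded gaps.* By (12), all sufficiently small points of $\Gamma_p$ lie on the curve $z(t)=Z(t)\xi_p(2\tau)$. The functions $\|\Pi z\|^2-\eta^2\|z\|^2$ belong to a fixed finite-dimensional space of entire functions. By Hurwitz's theorem and compactness of its unit sphere, the non-zero elements of this space have a uniformly bounded number of zeros in $[2\tau,T]$.

Thus $\|\Pi z\|>\eta\|z\|$ holds on at most $N$ time intervals, with $N$ independent of $p$. On each of them $\|\Pi\dot z\|\le\|A\|\|\Pi z\|/\eta$, so $\|z\|$ varies by a factor of at most $\Lambda=\eta^{-1}e^{\|A\|T/\eta}$.

Each such interval can exclude at most one of the radii

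$$r_j=C_2Q\,(5\Lambda/\delta)^j,\qquad j=0,\dots,N.$$

For small $Q$, one of these radii is therefore admissible. Hence $\|x(t)\|\le r_N$ for all $t\ge T$, as required. ∎

## 5 Examples

### 5.1 The unicycle and the harmonic oscillator

The unicycle, with $g_1=(\cos x_3,\sin x_3,0)^\top$ and $g_2=(0,0,1)^\top$, is of class (D). Without delay, no continuous law $k(x,x_0)$ stabilizes it asymptotically. With any $\tau>0$, such a law parks it from every non-zero initial state exactly at a chosen time $T>3\tau$. The value $3\tau$ is not attained.

The harmonic oscillator with $\tau=0.5$ considered in [18] satisfies the assumptions of Theorem 4. Every total settling time $T>1.5$ can be assigned by a globally Lipschitz, predictor-free law with a linear disturbance gain.

### 5.2 An explicit dead-zone feedback

For $\dot x(t)=u(t-\tau)$ in $\mathbb R^n$ and $0<h\le\tau$, take the globally Lipschitz law

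$$k(x,x_0)=-\frac1h\Big(\|x\|-\frac{2\tau-h}{2\tau+h}\|x_0\|\Big)_+\frac{x}{\|x\|},\qquad k(0,x_0)=0.$$

With $T=2\tau+h$, integration by steps gives

$$x(t)=\begin{cases}x_0,&0\le t\le\tau,\\[2pt] \big(1-\frac{2(t-\tau)}{T}\big)x_0,&\tau\le t\le2\tau,\\[2pt] \frac{(T-t)_+^2}{hT}\,x_0,&t\ge2\tau.\end{cases}$$

The state enters the dead zone at time $T-\tau$, and the inputs in transit complete the motion. Here $T\le3\tau$. So the assumption $m<n$ is essential in Theorem 2, and the bound of Theorem 3 is not necessary for every linear plant.

## 6 Conclusions

For plants (D), a continuous static feedback needs both a stored initial state and an input delay to assign a constant settling time. With both, the assignable times are exactly those above three delays. For controllable linear plants of order at least two, those times can be assigned by Lipschitz laws without a predictor.

The general constructions prove existence and require the delay to be known. Input-to-state stability has been established only for the linear plants of Theorem 4. The least settling time for a given linear plant, and robustness in the nonholonomic case, remain open.
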